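\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\io}{\boldsymbol{\iota}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}
\title{Limits to the Identification of Costs in Multidimensional Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the cost function in the Rochet--Chon\'e screening model can be generalized before choices and payments from one market cease to determine it. Under regularity and rank conditions, \cite{AZ} identify quadratic, additively separable costs without restricting the functional form of the type density. We show that this result fails at degree three. We construct a market with two attributes that satisfies their identifying assumptions and whose data are also generated by a continuum of separable cubic costs, each with its own smooth, positive type density. In a second cubic example, the share of profit earned on one attribute can be anything between $\varepsilon$ and $1-\varepsilon$. Identification still fails, over smaller ranges, when the support of types is known. With smooth nonparametric costs it fails for every number of attributes above one. The examples rely on the density being unrestricted inside bunches; they do not apply if it is assumed to be real analytic.
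\end{abstract}

\section{Introduction}

We study what a monopolist's menu and sales reveal about its costs when consumers have private information of several dimensions. The model is that of \cite{RC}. The researcher observes the joint distribution of products bought and payments made in one market, and knows that the menu maximizes profit.

With one attribute the answer is familiar from \cite{MR}; see \cite{LPV} for the econometrics. On a perfectly screened interval, marginal price exceeds marginal cost by the inverse hazard rate. That rate can be read off the data whether or not other consumers are bunched. With several attributes, the closest result is due to \cite{AZ} (henceforth, AZ), who build on \cite{Aryal}. Their Lemma 4 identifies marginal cost when the cost function is quadratic and additively separable. For polynomials of higher degree, their Section 3.1.4 reduces identification to a further rank condition, and they regard the quadratic form as a matter of tractability.

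AZ use the seller's optimality conditions only on the perfectly screened region. One might hope that, whenever these are insufficient, the conditions for optimal bunching and exclusion supply what is missing. We show that they need not.

Our first result (Theorem \ref{th:main}) gives a family of two-attribute markets, indexed by $a\in[1/3,2/3]$, with exactly the same distribution of choices and payments. All of them satisfy AZ's regularity and rank conditions. For $a=1/2$ the cost is quadratic and separable, so their Lemma 4 applies. For the other values it is cubic and separable. The marginal markups on the two attributes are proportional to $a$ and $1-a$, so each varies by a factor of two across the family, including at perfectly screened products. The degree in their lemma therefore cannot be raised.

The ambiguity can be much larger. For any $\varepsilon\in(0,1/2)$, Theorem \ref{th:wide} gives cubic costs for which $a$, the share of profit earned on the first attribute, ranges over $[\varepsilon,1-\varepsilon]$. In these two ranges the support of types varies with $a$; both theorems also give smaller ranges with a fixed support. Theorem \ref{th:J} extends the failure, with fixed support and smooth nonparametric costs, to any larger number of attributes.

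It is easy to find many costs that satisfy the Euler--Lagrange equation among perfectly screened consumers. The difficulty is to make one menu globally optimal for all of them, with the same number of buyers in every bunch. We use bunches that are not parallel. Optimality then restricts two moments of the density along each bunch, while sales reveal one combination of the two. We choose the boundary of the product line, as the solution of an ordinary differential equation, so that this combination does not depend on $a$. We then build densities with the required moments and verify optimality directly.

The verification rests on the sweeping conditions of \cite{RC}. Nonparallel bunches, and coordinates adapted to them, appear in \cite{MZ} and \cite{MRZ}, who solve for the menu under uniform types and quadratic cost; see also \cite{CFZ}. We instead fix the menu and solve for the primitives. The extension to higher dimensions uses rotational symmetry, as in \cite{Wilson} and \cite{Armstrong}. In a different setting, \cite{BN} show that an unobserved density inside a bunch prevents identification of the taxable income elasticity. Here it affects even the marginal cost of products at which nobody is bunched.

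Two qualifications apply. First, the examples are specially constructed, and we do not claim that they are typical. Second, to recover the density outside the perfectly screened region, and for estimation, AZ assume that it is real analytic or belongs to a suitable parametric family. Their Lemma 4 makes neither assumption, and neither do we. Our densities agree on an open set and differ elsewhere, which those assumptions rule out.

\medskip
\noindent\textbf{Notations.} We write $\io=(1,1)$, $\cH$ for the Hessian, and $\vec n$ for an outward unit normal. Smooth means $C^\infty$. We fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

\section{The Model}

A consumer of type $\bth\in\R^J_+$ obtains $\bth\cdot\q-p$ from buying $\q\in\R^J$ at price $p$. Types have density $f$ with support $\sS_{\bth}$, and producing $\q$ costs $C(\q)\geq0$. The outside option $(\q_0,p_0)$ gives type $\bt$ the utility $u_0(\bt)=\bt\cdot\q_0-p_0$. We call $(f,C)$ a \emph{structure}. The three assumptions below are those of AZ, with their numbering.

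\begin{assumption}\label{a1}
The set $\sS_{\bth}\subset\R^J_+$ is compact and convex with nonempty interior, and $f$ is positive and $C^1$ on it. The cost is $C^2$ on $\R^J$, the eigenvalues of $\cH C$ lie in a compact subset of $(0,\infty)$, and $p_0\geq C(\q_0)$.
\end{assumption}

Following \cite{RC}, the seller chooses a finite, convex, lower semicontinuous indirect utility $\check u\geq u_0$ to maximize
\[
\Pi(\check u)=\int_{\sS_{\bth}}\left[\bt\cdot\nabla\check u-\check u-C(\nabla\check u)\right]f\,d\bt .
\]
Profit is $-\infty$ unless $\check u$ and $\nabla\check u$ are integrable, in which case we call $\check u$ \emph{feasible}. The maximizer $\mathfrak u$ determines the allocation $\mathfrak q=\nabla\mathfrak u$ and the prices $\mathfrak p(\mathfrak q(\bt))=\bt\cdot\mathfrak q(\bt)-\mathfrak u(\bt)$. The researcher observes the outside option and the law of $(\mathbf Q,P)=(\mathfrak q(\bth),\mathfrak p(\mathbf Q))$. Structures that agree on these are \emph{observationally equivalent}.

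A type is excluded if it chooses $\q_0$. Otherwise it is bunched if another type makes the same choice, and perfectly screened if not. Let $\sS_{\bth,2}$ be the set of perfectly screened types, $\sS_{\mathbf Q,2}$ its image, and $\sS_{\mathbf Q}$ the set of all products chosen.

\begin{assumption}\label{a2}
(a) $\sS_{\bth,2}$ lies in the closure of its interior.
(b) On $\mathrm{int}(\sS_{\mathbf Q,2})$, $\mathfrak p$ is $C^2$ with nonsingular Hessian.
(c) For some $\bt_1',\dots,\bt_J'\in\sS_{\bth,2}\cap\partial\sS_{\bth}$, the matrix $\mathcal N$ with rows $\vec n(\bt_i')$ is nonsingular.
(d) For some $\bt_1'',\dots,\bt_J''\in\mathrm{int}(\sS_{\bth,2})$, the matrix
\[
\mathcal D_\beta=\big[\partial_k(f\mathfrak q_k)(\bt_i'')\big]_{ik}-\big[\partial_kf(\bt_i'')\big]_{ik}\,\mathcal N^{-1}\big[\mathcal N_{ik}\mathfrak q_k(\bt_i')\big]_{ik}
\]
is nonsingular.
\end{assumption}

\begin{assumption}\label{a3}
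On $\sS_{\mathbf Q}$, $\partial_iC(\q)=\alpha_i+\beta_iq_i$ with $\alpha_i\geq0$ and $\beta_i>0$, $i=1,\dots,J$.
\end{assumption}

Lemma 4 of AZ states that $\nabla C$ is identified on $\sS_{\mathbf Q}$ under Assumptions \ref{a1}--\ref{a3}, provided that the points and normals in Assumption \ref{a2}(c) are known. From the theory of optimal screening we need only the following standard sufficient condition.

\begin{lemma}\label{le:ver}
Let Assumption \ref{a1} hold, let $\mathfrak u$ be feasible and $C^1$ on $\sS_{\bth}$, and suppose that
\begin{equation}\label{eq:vi}
\int_{\sS_{\bth}}\big\{[\bt-\nabla C(\nabla\mathfrak u)]\cdot\nabla h-h\big\}f\,d\bt\leq0
\end{equation}
whenever $\mathfrak u+h$ is feasible. Then $\mathfrak u$ is the unique maximizer of $\Pi$.
\end{lemma}

\section{Identification}\label{sec:id}

Let $J=2$ and $\pi(q)=2q-\frac32q^2+\frac13q^3$. For $a\in[1/3,2/3]$ and $\q\in[0,1]^2$, define
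\begin{equation}\label{eq:cost}
C_a(\q)=1+\sum_{i=1}^2\left(\tfrac12q_i+\tfrac34q_i^2\right)+\left(a-\tfrac12\right)[\pi(q_2)-\pi(q_1)].
\end{equation}
Outside $[0,1]$, continue $\pi$ by its second-order Taylor polynomials at $0$ and $1$. Then $C_a$ is positive on $\R^2$ and the eigenvalues of $\cH C_a$ lie in $[1,2]$. As in Assumption \ref{a3}, the degree of a cost function refers to its restriction to the products sold.

\begin{theorem}\label{th:main}
There are an outside option and smooth densities $f_a$ on rectangles, $a\in[1/3,2/3]$, with the following properties.
\begin{enumerate}
\item[(i)] The structures $(f_a,C_a)$ are observationally equivalent. Exclusion, bunching and perfect screening all have positive probability.
\item[(ii)] Each structure satisfies Assumptions \ref{a1} and \ref{a2}, with the same points $\bt_i',\bt_i''$ and the same normals. The one with $a=1/2$ also satisfies Assumption \ref{a3}.
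\item[(iii)] On $\sS_{\mathbf Q}\subset(0,1]^2$, the price is $\mathfrak p(\q)=\mathrm{const}+\sum_i(\frac32q_i+\frac16q_i^3)$, and
\[
\nabla\mathfrak p(\q)-\nabla C_a(\q)=\big(a(1-q_1)(2-q_1),\ (1-a)(1-q_2)(2-q_2)\big).
\]
\item[(iv)] If $|a-1/2|\leq1/60$, the support of $f_a$ is $[9/10,2]^2$.
\end{enumerate}
\end{theorem}

When price and cost are both separable and $p_0=C(\q_0)$, the markup $\mathfrak p-C$ is uniquely the sum of a function of $q_1$ and a function of $q_2$ that vanish at $\q_0$. We call their expectations the profits earned on the two attributes.

\begin{theorem}\label{th:wide}
For each $\varepsilon\in(0,1/2)$, there is a family of observationally equivalent structures with $J=2$, indexed by $a\in[\varepsilon,1-\varepsilon]$, that satisfy Assumptions \ref{a1} and \ref{a2}. The price is quadratic and separable, the costs are cubic and separable, and the first attribute earns the share $a$ of total profit. There is also such a family, indexed by $a\in[2/5,3/5]$, whose densities are all supported on the same square.
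\end{theorem}

Both theorems come from one construction, which has four steps. Proofs are in Appendix \ref{app:proofs}.

\paragraph{The perfectly screened region.}
We measure types and products from the top, writing $\x=\bar\theta\io-\bt$ and $\y=\bar q\io-\q$ for constants $\bar\theta,\bar q$. A perfectly screened type will satisfy $x_i=Z(y_i)$, and marginal cost will be
\begin{equation}\label{eq:mc}
\nabla C_a(\q)=\bar\theta\io-\big(c_a(y_1),c_{1-a}(y_2)\big),\qquad c_a=Z+av .
\end{equation}
The functions $Z$ and $v$, and two initial values $y_0$ and $m_0$, come from one of three designs.
\begin{itemize}
\item[] \emph{Design 1.} $Z(s)=s-s^2/2$, $v(s)=s+s^2$, $y_0=3/4$, $m_0=3/5$.
\item[] \emph{Design 2.} $Z(s)=s$, $v(s)=s+s^2$, $m_0>1$ is fixed, and $y_0$ is sufficiently large.
\item[] \emph{Design 3.} As Design 2, except that $v(s)=\int_0^s(1+2r)\chi(2(r-y_0+1))\,dr$.
\end{itemize}
Design 3 is used only in Appendix \ref{app:ext}. Write $v_0=v(y_0)$. Let $G$ solve $vG'=Z'G$ with $G(0)=0$ and $G'(0)=1$, and let $g=G/v=G'/Z'$. Thus $G(s)=s/(1+s)^2$ in Design 1 and $G(s)=s/(1+s)$ in Design 2.

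If $\mathfrak u(\bt)=u(\x)+\bar q\io\cdot\bt+\mathrm{const}$, then $\y=\nabla u$ and \eqref{eq:vi} becomes
\begin{equation}\label{eq:vi2}
\int(\bd\cdot\nabla h-h)f\,d\x\leq0,\qquad \bd(\x)=\x-\big(c_a(\partial_1u),c_{1-a}(\partial_2u)\big).
\end{equation}
Put $\cL f=f+\mathrm{div}(f\bd)$. Where $x_i=Z(y_i)$, we have $\bd=-(av(y_1),(1-a)v(y_2))$, and we take the unnormalized density $\tilde f(\x)=g(y_1)g(y_2)$. Since $dG(y_i)/dx_i=g(y_i)$,
\begin{equation}\label{eq:EL}
\cL\tilde f=\tilde f-a\tilde f-(1-a)\tilde f=0,\qquad d_i=0\ \text{ on }\{x_i=0\}.
\end{equation}
These are the two optimality conditions that AZ use, and they hold for every $a$.

\paragraph{The bunches.}
There will be two symmetric families of bunches. In the first, bunch $s$ buys $\y=(y(s),s)$ and occupies the segment
\begin{equation}\label{eq:X}
X(\rho,s)=\big(\rho,\ Z(s)-\sigma(s)[\rho-\zeta(s)]\big),\qquad\zeta(s)\leq\rho\leq L,
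\end{equation}
where $\zeta=Z(y)$. We obtain $y$ and $\sigma$ from the following system for $(y,M,A,B,R)$:
\begin{equation}\label{eq:ode}
\begin{gathered}
y'=\sigma,\qquad M'=m-G(s)G'(y)\sigma,\qquad A'=v(y)M',\\
B'=v(s)m+\psi Z'(s),\qquad R'=M\sigma Z'(y).
\end{gathered}
\end{equation}
Here
\[
\sigma=B/A,\qquad\omega=R/A,\qquad\psi=G(y)G(s),\qquad j_0=Z'(s)+\sigma^2Z'(y),
\]
and, with $M_a=M+a\psi$ and $w_a=a\sigma v(y)+(1-a)v(s)$ for any number $a$,
\[
m=j_0M_\omega/w_\omega .
\]
The initial conditions are $y(0)=y_0$, $M'(0)=m_0$, and $M=A=B=R=0$ at $s=0$. The system does not involve the parameter $a$.

The Jacobian of $X$ is $j=j_0-\sigma'(\rho-\zeta)$. Hence, if $N_k(s)=\int(\rho-\zeta)^kf(X(\rho,s))\,d\rho$, the observed density of buyers of bunch $s$ is $j_0N_0-\sigma'N_1$. We will see that the seller's first-order conditions on the bunches hold when
\begin{equation}\label{eq:mom}
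w_aN_0=M_a,\qquad w_aN_1=aA-R .
\end{equation}
These moments depend on $a$. The last identity of the next lemma shows that the observed combination equals $m$, which does not.

\begin{lemma}\label{le:id}
Along any solution of \eqref{eq:ode}, and for every constant $a$,
\begin{align}
A\sigma'&=[v(s)-\sigma v(y)]m+\psi j_0,\label{i1}\\
[(1-\omega)B]'&=(M+\psi)Z'(s),\label{i2}\\
(aA-R)'&=av(y)m-M_a\zeta',\label{i3}\\
M_a'-m&=g(y)g(s)[av(y)Z'(s)-(1-a)v(s)\zeta'],\label{i4}\\
j_0M_a-\sigma'(aA-R)&=w_am.\label{i5}
\end{align}
\end{lemma}

Under \eqref{eq:mom}, the mean of $\rho$ with respect to $f\,d\rho$ is $\xi_a=\zeta+(aA-R)/M_a$. We call $(a,L)$ \emph{admissible} if $0<a<1$ and, for all $s$ in the interval $[0,s_*]$ given below,
\begin{equation}\label{eq:adm}
\zeta<\xi_a<L<c_a(y_0),\qquad(L-\zeta)\sigma'<j_0,\qquad(1-a)\sigma<a .
\end{equation}
The first condition places the mean inside the bunch and makes $\bd$ point into the type space at its far edge. The second keeps bunches from crossing. The third makes $\bd$ point into the perfectly screened region.

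\begin{lemma}\label{le:ode}
In each design, \eqref{eq:ode} has a smooth solution on a neighborhood of an interval $[0,s_*]$, with $y(s)>s$ on $[0,s_*)$ and $y(s_*)=s_*$. The functions $M/s$, $A/s$, $B/s^2$, $R/s^3$ and $Z'$ are smooth and positive on $[0,s_*]$, and there $0\leq\sigma<1$ and $\sigma'\geq0$. Moreover:
\begin{enumerate}
\item[(a)] In Design 1, $(a,L)$ is admissible if $a\in[1/3,2/3]$ and
\[
0<\tfrac{15}{32}+\tfrac{21}{16}a-L\leq\tfrac14\left(a-\tfrac3{10}\right).
\]
\item[(b)] In Designs 2 and 3, fix a compact set of pairs $(a,l)$ with $0<a<1$ and
\[
\frac a{1+a/m_0}<l<\min\left\{a,\frac1{1+1/m_0}\right\}.
\]
For large $y_0$, all the pairs $(a,y_0+lv_0)$ are admissible.
\end{enumerate}
\end{lemma}

\paragraph{The menu.}
Fix a compact set $\mathscr P$ of triples $(a,L_1,L_2)$ such that $(a,L_1)$ and $(1-a,L_2)$ are admissible. The type space is
\[
\sT=\{\x\in\R^2_+:\ x_1\leq L_1+\kappa x_2,\ x_2\leq L_2+\kappa x_1\},
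\]
where the \emph{parameters} $(a,L_1,L_2,\kappa)$ range over a sufficiently small compact neighborhood of $\mathscr P\times\{0\}$. Theorems \ref{th:main} and \ref{th:wide} use only the rectangles $\kappa=0$.

Let $z_*=Z(s_*)$ and define $\gamma$ on $[0,z_*]$ by $\gamma(Z(s))=\zeta(s)$. Set
\[
K=\{\x\in[0,z_*]^2:\ x_1\leq\gamma(x_2),\ x_2\leq\gamma(x_1)\}.
\]
Let $T_1$ be the union of the segments \eqref{eq:X}, $0\leq s\leq s_*$, each ending on the edge $x_1=L_1+\kappa x_2$. Let $T_2$ be defined in the same way with the coordinates exchanged. Let $T_0$ be the part of $\sT$ in the cone with vertex $z_*\io$ spanned by $(1,-\sigma(s_*))$ and $(-\sigma(s_*),1)$.

\begin{lemma}\label{le:menu}
The sets $K,T_1,T_2,T_0$ cover $\sT$ and have disjoint interiors. There is a convex function $u$ with Lipschitz gradient, not depending on the parameters, such that $\nabla u$ equals $(Z^{-1}(x_1),Z^{-1}(x_2))$ on $K$, $(y(s),s)$ on segment $s$ of $T_1$, $(s,y(s))$ on segment $s$ of $T_2$, and $s_*\io$ on $T_0$.
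\end{lemma}

\paragraph{The densities.}
It remains to realize the moments \eqref{eq:mom} while respecting the seller's inequality conditions.

\begin{lemma}\label{le:dens}
There are positive probability densities $f$ on $\sT$, jointly smooth in $\x$ and the parameters, such that:
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:vi2} holds for every continuous $h\in W^{1,1}(\sT)$ that is convex on each segment of $T_1$ and $T_2$, and convex and nonnegative on $T_0$.
\item[(b)] On $K$, $f$ is a fixed multiple of $\tilde f$. The law of $\nabla u$ is symmetric in the two coordinates and does not depend on the parameters.
\end{enumerate}
\end{lemma}

\subsection{Discussion}

If the bunches were parallel, so that $\sigma'=0$, sales would reveal $N_0$. In our example $\cH u=(\sigma,1)(\sigma,1)^\top/j$ varies along a bunch. Two consumers who buy the same product would therefore respond differently to a change in prices. The data show how many consumers buy that product, but not how responsive they are. A change in the cost function can then be offset by a change in the composition of each bunch.

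The costs in \eqref{eq:cost} belong to the polynomial class in Section 3.1.4 of AZ, with marginal cost of degree two. Theorem \ref{th:main} shows that the further rank condition proposed there does not follow from Assumptions \ref{a1} and \ref{a2}. It also shows that no argument based on the remaining optimality conditions can replace it in general.

\section{Estimation}

Observational equivalence limits estimation and testing at every sample size. Let $\Pr_a$ denote the law of an i.i.d.\ sample of choices and payments under the structure $(f_a,C_a)$ of Theorem \ref{th:main}.

\begin{cor}\label{cor}
For every sample size, every $\q\in\sS_{\mathbf Q}$ and every estimator $\hat c$,
\[
\max_{a\in\{1/3,\,2/3\}}{\Pr}_a\left\{|\hat c-\partial_1C_a(\q)|\geq\tfrac16(1-q_1)(2-q_1)\right\}\geq\tfrac12 .
\]
Any test of Assumption \ref{a3} rejects with the same probability under each cubic cost $C_a$ as under the quadratic cost $C_{1/2}$.
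\end{cor}

In particular, the formula in Lemma 4 of AZ returns $\boldsymbol\alpha=(1/2,1/2)$ and $\boldsymbol\beta=(3/2,3/2)$ for every $a$, and all its overidentifying restrictions hold. Its answer is correct only when $a=1/2$.

\section{Conclusion}

When the type density is restricted only by smoothness, the conditions under which AZ identify separable quadratic costs do not identify separable cubic costs. An application with a richer cost function must therefore check an additional rank condition or bring in further information. We leave open whether Assumption \ref{a2}(d) can be dropped within the quadratic class, and whether cubic counterexamples exist for $J\geq3$.

\appendix
\numberwithin{equation}{section}

\section{Appendix: Extensions}\label{app:ext}

Rotating a two-attribute example about a suitable axis gives examples with more attributes. The rotated costs are no longer polynomial or separable.

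\begin{theorem}\label{th:J}
For every $J\geq3$, there are observationally equivalent structures $(f_a,C_a)$, $a\in[2/5,3/5]$, that satisfy Assumption \ref{a1}, have smooth densities and costs, and share the same support. A positive mass of consumers is perfectly screened, and $\nabla C_a(\mathbf Q)\neq\nabla C_{a'}(\mathbf Q)$ with probability one whenever $a\neq a'$.
\end{theorem}

\section{Appendix: Proofs}\label{app:proofs}

\paragraph{Proof of Lemma \ref{le:ver}.}
By strong convexity of $C$, $\Pi(\mathfrak u+h)-\Pi(\mathfrak u)$ is at most the left side of \eqref{eq:vi} minus a positive multiple of $\int\|\nabla h\|^2f$. It is therefore negative unless $h$ is constant. For constant $h$ it equals $-h$, which is nonpositive by \eqref{eq:vi} and vanishes only if $h=0$. \qed

\paragraph{Proof of Lemma \ref{le:id}.}
We have $\zeta'=\sigma Z'(y)$, $R'=M\zeta'$ and $j_0=Z'(s)+\sigma\zeta'$. Since $vG'=Z'G$, also $A'=v(y)m-\psi\zeta'$. This gives \eqref{i3}, and \eqref{i1} follows from $A\sigma'=B'-\sigma A'$. Next,
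\[
M_a'-m=aG(y)G'(s)-(1-a)G(s)G'(y)\sigma,
\]
which is \eqref{i4} because $G=vg$ and $G'=Z'g$. For the remaining identities, use $w_a=v(s)-a[v(s)-\sigma v(y)]$ and $w_\omega m=j_0(M+\omega\psi)$. By \eqref{i1},
\[
(B-\sigma R)'=w_\omega m+\psi Z'(s)-\sigma M\zeta'-\omega\psi j_0=(M+\psi)Z'(s),
\]
which is \eqref{i2}, and
\[
j_0M_a-(a-\omega)A\sigma'=j_0M_\omega-(a-\omega)[v(s)-\sigma v(y)]m=w_am,
\]
which is \eqref{i5}. \qed

\paragraph{Proof of Lemma \ref{le:ode}.}
\emph{Step 1: the solution near zero.} In the variables $Y=(y,M/s,A/s,B/s^2,R/s^3)$, the system reads $sY'=\Phi(s,Y)$. The function $\Phi$ is analytic near $s=0$ when $Y_1$ is near $y_0$ and $Y_3>0$, and
\[
\Phi(0,Y)=\big(0,\ 0,\ v(Y_1)Y_2-Y_3,\ Y_2+G(Y_1)-2Y_4,\ Z'(Y_1)Y_2Y_4/Y_3-3Y_5\big).
\]
This has a unique zero $Y^0$ with $Y^0_1=y_0$ and $Y^0_2=m_0$, and all entries of $Y^0$ are positive. The Jacobian in $Y$ is triangular with eigenvalues $0,0,-1,-2,-3$.

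We use the Briot--Bouquet theorem \citep[Chapter 4]{IKSY}: if $\Phi$ is analytic near $(0,Y^0)$, $\Phi(0,Y^0)=0$, and no eigenvalue of $\partial_Y\Phi(0,Y^0)$ is a positive integer, then $sY'=\Phi(s,Y)$ has an analytic solution near $0$ with $Y(0)=Y^0$. We continue this solution as a regular differential equation for $s>0$.

\emph{Step 2: common estimates.} Put $\bar y=1$ in Design 1 and $\bar y=y_0+3$ otherwise. In Designs 2 and 3, as $y_0\to\infty$,
\begin{equation}\label{eq:lim}
v/y_0^2\to1\quad\text{and}\quad G\to1\quad\text{uniformly on }[y_0-1,\bar y].
\end{equation}
Indeed, $G(s)=s/(1+s)$ for $s\leq y_0-1$, and $(\log G)'=1/v$. Thus $m_0+G(y_0)>2G(\bar y)$ in all designs. As $s\to0$, $\sigma v(y)/v(s)\to[m_0+G(y_0)]/(2m_0)<1$. We may therefore let $(0,s_*)$ be the maximal interval on which the solution exists and
\begin{equation}\label{eq:boot}
M,A,B,R>0,\qquad\omega<1,\qquad s<y<\bar y,\qquad\sigma v(y)<v(s).
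\end{equation}
The estimates below hold on this interval. Since $v$ is nondecreasing, $\sigma<1$, and \eqref{i1} gives $\sigma'>0$.

Let $\mu=M/G(s)$. Then $m=E\mu G'(s)$, where
\begin{equation}\label{eq:E}
E=\frac{[1+\sigma^2Z'(y)/Z'(s)]\,[1+\omega G(y)/\mu]}{1-\omega+\omega\sigma v(y)/v(s)}\geq1,
\qquad[\mu+G(y)]'=(E-1)\mu\frac{Z'(s)}{v(s)}.
\end{equation}
So $\mu+G(y)$ is nondecreasing, and
\begin{equation}\label{eq:mu}
\mu\geq m_0+G(y_0)-G(\bar y)>G(y),\qquad(\log\mu)'\leq(E-1)Z'(s)/v(s).
\end{equation}
Because $G'/G=Z'/v$ is nonincreasing, $M'\geq G'(s)[\mu-\sigma G(y)]>0$. Integrating the equations for $A$ and $R$ now gives
\begin{equation}\label{eq:om}
v_0M\leq A\leq v(y)M,\qquad\omega\leq[Z(y)-Z(y_0)]/v_0 .
\end{equation}
Define $H(s)=G(s)^{-1}\int_0^sGZ'$ and $k=(M+\psi)/[(1-\omega)A]$. Then
\begin{equation}\label{eq:k}
k\leq\frac{1+G(y)/\mu}{(1-\omega)v_0},\qquad\sigma\leq kH,\qquad\sigma'\leq kj_0 .
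\end{equation}
The first bound follows from \eqref{eq:om}. The second follows by integrating \eqref{i2}, since $(M+\psi)/G(s)=\mu+G(y)$ is nondecreasing. The third follows from \eqref{i1} and $v(s)m\leq j_0M_\omega/(1-\omega)$.

In Steps 3 and 4 we show that $\mu$ is bounded and that $\omega$, $y/\bar y$ and $\sigma v(y)/v(s)$ are bounded away from $1$. The increasing functions $y,M,A,B,R$ then have finite limits at $s_*$, and the solution continues past $s_*$. The only condition in \eqref{eq:boot} that can fail there is $s<y$, so $y(s_*)=s_*$. The estimates extend to $[0,s_*]$ by continuity.

\emph{Step 3: Design 1.} Here $v_0=21/16$, $Z(y_0)=15/32$, $Z(y)\leq1/2$, and $12/49\leq G(y)\leq1/4$. From \eqref{eq:mu}--\eqref{eq:k},
\[
\mu\geq0.59,\qquad G(y)/\mu\leq\tfrac37,\qquad\omega\leq\tfrac1{42},\qquad k\leq\tfrac{320}{287}<\tfrac98 .
\]
The function $\bar H=s/2-s^3/6$ satisfies $(G\bar H)'-GZ'=Gs^2(1-s)/[3(1+s)]\geq0$, so $H\leq\bar H$. Consequently,
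\[
\sigma\leq\min\left\{\tfrac38,\tfrac9{16}s\right\},\qquad y-y_0\leq\min\left\{\tfrac{15}{64},\tfrac9{32}s^2\right\}.
\]
In particular $y\leq63/64$. Using $v'\leq3$ and $Z'(y)\leq1/4$, we get
\[
\sigma v(y)\leq\tfrac9{16}s\left(\tfrac{21}{16}+\tfrac{27}{32}s^2\right)\leq\tfrac34v(s),\qquad\omega\leq\tfrac3{56}s^2 .
\]
By \eqref{eq:E}, $E\leq[1+\sigma^2(1-y)/(1-s)](1+\frac32\omega)$. Hence
\[
E\leq\tfrac{73}{64}\cdot\tfrac{29}{28},\qquad(1-s)(E-1)\leq\left(\tfrac{81}{1024}\cdot\tfrac{29}{28}+\tfrac9{112}\right)s^2\leq\tfrac16s^2 .
\]
Integrating \eqref{eq:mu} gives $\mu\leq0.6\exp[(1-\log2)/6]<0.64$. This completes the continuation argument, and shows that $M'\leq E\mu G'(s)\leq0.76\,G'(s)$.

We turn to admissibility. The average of $r^2$ over $[0,s]$ with respect to $dG(r)$ increases with $s$ and equals $16\log2-11<0.091$ at $s=1$. Therefore
\[
\int_0^s(y-y_0)\,dM\leq0.76\cdot\tfrac9{32}\cdot0.091\,G(s)\leq\tfrac1{50}G(s).
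\]
Integration by parts gives $M\zeta-R=\int_0^s\zeta\,dM$, so $M_a\xi_a=a\psi\zeta+\int_0^sc_a(y)\,dM$. For $a\geq1/3$, we have $c_a'\leq13a/4$ on $[3/4,1]$. Thus
\begin{align*}
M_a[c_a(y_0)-\xi_a]&=a\psi[c_a(y_0)-\zeta]-\int_0^s[c_a(y)-c_a(y_0)]\,dM\\
&\geq aG(s)\left[\tfrac{12}{49}\left(\tfrac{21}{16}a-\tfrac1{32}\right)-\tfrac{13}{200}\right]\geq aG(s)\left(\tfrac9{28}a-0.073\right).
\end{align*}
The last factor is positive and $M_a\leq(0.64+a/4)G(s)$, so
\[
c_a(y_0)-\xi_a\geq\frac{a(9a/28-0.073)}{0.64+a/4}>\frac{a-0.3}4 .
\]
The strict inequality holds because $\frac{29}{112}a^2-0.21425a+0.048$ has negative discriminant. Since $c_a(y_0)=\frac{15}{32}+\frac{21}{16}a$, every $L$ in (a) satisfies $\xi_a<L<c_a(y_0)$. The other conditions follow from $a>\omega$, from $\sigma\leq\frac38<\frac a{1-a}$, and from
\[
(L-\zeta)\sigma'\leq av_0kj_0\leq\tfrac23\cdot\tfrac{21}{16}\cdot\tfrac98\,j_0=\tfrac{63}{64}j_0 .
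\]

\emph{Step 4: Designs 2 and 3.} All limits are as $y_0\to\infty$, uniformly in $s$. By \eqref{eq:lim} and \eqref{eq:mu}--\eqref{eq:k},
\[
\mu\geq m_0-o(1),\qquad\omega\leq3/v_0,\qquad kv_0\leq1+1/m_0+o(1)<2 .
\]
Since $G$ increases, $H\leq s$. Also $H\leq v/2$. On $[0,y_0-1]$ this holds because $(Gv/2)'=G(1+v')/2\geq G$, and on $[y_0-1,\bar y]$ because $s\leq v(s)/2$. It follows that
\[
\frac{\sigma v(y)}{v(s)}\leq\frac{1+1/m_0}2+o(1),\qquad\sigma\leq\frac{2s}{v_0},\qquad y-y_0\leq\frac{s^2}{v_0}\leq2,\qquad\omega\leq\frac{s^2}{v_0^2}.
\]
Thus $E-1=O(s^2/v_0^2)$. As $s^2/v(s)\leq2$, \eqref{eq:mu} gives $(\log\mu)'\leq O(v_0^{-2})$, so $\mu\to m_0$. This completes the continuation argument. Finally, $\sigma\to0$ and $A/(v_0M)\to1$, and for $L=y_0+lv_0$,
\[
\frac{\zeta-y_0}{v_0}\to0,\qquad\frac{\xi_a-y_0}{v_0}\to\frac a{1+a/m_0},\qquad\frac{(L-\zeta)\sigma'}{j_0}\leq l\left(1+\frac1{m_0}\right)+o(1).
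\]
Together with $c_a(y_0)=y_0+av_0$, these prove (b). \qed

\paragraph{Proof of Lemma \ref{le:menu}.}
We work on a square $[0,L]^2$ with $L$ slightly larger than all the $L_i$ in $\mathscr P$, and then restrict to $\sT$. By \eqref{eq:adm}, $X_s=(0,j)$ with $j>0$ there. Also $0\leq\gamma'=\sigma Z'(y)/Z'(s)\leq\sigma<1$, and $\gamma(x)\geq x$ with equality only at $z_*$.

For fixed $\rho\geq\zeta(0)$, the second coordinate of $X(\rho,s)$ increases strictly in $s$. It runs from $0$ to $\gamma^{-1}(\rho)$ if $\rho\leq z_*$, and from $0$ to $z_*-\sigma(s_*)(\rho-z_*)$ otherwise. So $X$ is a diffeomorphism onto $T_1$, and $T_1$ fills the part of $\{x_2\leq x_1\}$ left by $K$ and $T_0$. The same holds for $T_2$ above the diagonal.

On $K$, let $u(\x)=\sum_i\int_0^{x_i}Z^{-1}$. On segment $s$ of $T_1$, put
\[
u(X(\rho,s))=u(\zeta,Z(s))+(\rho-\zeta)(y-\sigma s).
\]
Using $y'=\sigma$, we find $u_\rho=y-\sigma s$ and $u_s=sj$. Hence
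\begin{equation}\label{eq:hess}
\nabla u=(y(s),s),\qquad\cH u=(\sigma,1)(\sigma,1)^\top/j\qquad\text{on }T_1 .
\end{equation}
Define $u$ symmetrically on $T_2$, and by the tangent plane at $z_*\io$ on $T_0$. Values and gradients agree across the interfaces, and the Hessian is bounded and positive semidefinite on each piece. So $\nabla u$ is Lipschitz and $u$ is convex. \qed

\paragraph{Proof of Lemma \ref{le:dens}.}
We describe each step for $T_1$. The step for $T_2$ exchanges the coordinates and replaces $a$ by $1-a$. The constants $\nu,\delta,\epsilon,\lambda,\eta$ are chosen in this order. Each choice secures strict inequalities on compact sets, so it can be made once for all parameter values. We normalize the density at the end.

On $T_1$ and $T_0$ we have $\partial_1u\geq y_0$. When $\kappa=0$, \eqref{eq:adm} therefore gives $d_1<0$ on both sets. Likewise $d_2<0$ on $T_0$, and $d_2=-\sigma(\rho-\zeta)-(1-a)v(s)\leq0$ on $T_1$. Call the two edges of $\sT$ that are not on the axes the \emph{far edges}. For parameters close enough to $\mathscr P\times\{0\}$,
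\begin{equation}\label{eq:signs}
d_1+d_2<0\text{ on }T_0\cup T_1\cup T_2,\qquad\bd\cdot\vec n<0\text{ on the far edges},
\end{equation}
and $\bd\cdot\vec n=0$ on the axes. For smooth $f$, the field $f\bd$ is Lipschitz, so \eqref{eq:vi2} is equivalent to
\begin{equation}\label{eq:goal}
\int_{\sT}h\,\cL f+\int_{\text{far edges}}hf\,|\bd\cdot\vec n|\geq0 .
\end{equation}
With the positive definite matrix $\Gamma=\mathrm{diag}(c_a'(\partial_1u),c_{1-a}'(\partial_2u))$,
\begin{equation}\label{eq:L}
\cL f=[3-\mathrm{tr}(\Gamma\,\cH u)]f+\bd\cdot\nabla f .
\end{equation}
On each closed piece $K,T_0,T_1,T_2$, we understand $\cL f$ as the continuous extension from the interior of that piece.

\emph{Step 1: a background density.} Extend $\tilde f$ to a smooth positive function. Extend $\gamma$ smoothly to $[0,\infty)$ with $\gamma'\geq0$ and $\sup\gamma'<1$. Then $K=\{\x\in\R_+^2:x_1\leq\gamma(x_2),\,x_2\leq\gamma(x_1)\}$.

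On $K\cap T_1$, the Hessian of $u$ from $K$ is $\cH_K=\mathrm{diag}(1/Z'(y),1/Z'(s))$. From $T_1$ it is $\mathbf n\mathbf n^\top/j_0$, where $\mathbf n=(\sigma,1)$ and $j_0=\mathbf n^\top\cH_K^{-1}\mathbf n$. The first minus the second is positive semidefinite by the Cauchy--Schwarz inequality, and it is nonzero because the ranks differ. On $T_0$ the Hessian vanishes. So \eqref{eq:EL} and \eqref{eq:L} show that $\cL\tilde f>0$ on the part of each $T_i$ near $K$. By \eqref{eq:adm}, on $K\cap T_1$,
\begin{equation}\label{eq:trans}
\bd\cdot\nabla[x_1-\gamma(x_2)]=-av(y)+(1-a)v(s)\gamma'<0 .
\end{equation}

By \eqref{eq:signs} and \eqref{eq:L}, the function $e_\nu=\exp[-\nu(x_1+x_2)]$ satisfies $\cL e_\nu>0$ on every $T_i$ when $\nu$ is large. Define
\[
\chi_\delta=\chi\Big(\frac{x_1-\gamma(x_2)}\delta\Big)\chi\Big(\frac{x_2-\gamma(x_1)}\delta\Big),\qquad f_0=\chi_\delta\tilde f+(1-\chi_\delta)\delta e_\nu .
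\]
The support of $\chi_\delta$ shrinks to $K$ as $\delta\to0$. For small $\delta$ we have $\tilde f\geq\delta e_\nu$, and $\bd\cdot\nabla\chi_\delta\geq0$ by \eqref{eq:trans}. Thus $f_0$ is smooth and positive, equals $\tilde f$ on $K$, and satisfies
\begin{equation}\label{eq:f0}
\cL f_0=\chi_\delta\cL\tilde f+(1-\chi_\delta)\delta\cL e_\nu+(\tilde f-\delta e_\nu)\bd\cdot\nabla\chi_\delta>0\quad\text{on }T_0,T_1,T_2 .
\end{equation}

Let $\rho=L(s)$ be the far end of segment $s$, and let $n_k(s)=\int_\zeta^L(\rho-\zeta)^kf_0\,d\rho$ for $k=0,1$. These moments are $O(\delta)$ in $C^1[0,s_*]$. To see this, put $r=\rho-\zeta$. On $T_1$, the second factor of $\chi_\delta$ is $1$, and $x_1-\gamma(x_2)$ is $r$ times a smooth function of $(r,s)$ that is at least $1$. Hence $\chi_\delta$ vanishes for $r\geq\delta$, and its derivative in $s$ at fixed $r$ is bounded uniformly in $\delta$.

\emph{Step 2: matching the moments.} Define $N_0$ and $N_1$ by \eqref{eq:mom}. By Lemma \ref{le:ode} they are smooth on $[0,s_*]$, and $N_0>0$. Put
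\[
N=N_0-n_0,\qquad\hat\xi=\zeta+(N_1-n_1)/N .
\]
As $\delta\to0$, $(N,\hat\xi)\to(N_0,\xi_a)$ in $C^1$. For small $\delta$, therefore, $N>0$ and $\zeta<\hat\xi<L$. Let $\varphi_\epsilon$ be a smooth even probability density supported in $[-\epsilon,\epsilon]$, and set
\[
b_1(X(\rho,s))=N(s)\varphi_\epsilon(\rho-\hat\xi(s)).
\]
For small $\epsilon$, $b_1$ vanishes near both ends of every segment. The formula remains valid for $s$ slightly above $s_*$, where its support lies in $T_0$. We cut it off there to obtain a smooth nonnegative function on $\sT$ that vanishes near $K\cup T_2$. Let $b_2$ be its counterpart for $T_2$, and let $f_1=f_0+b_1+b_2$. On $T_1$, $f_1$ has the moments $N_0$ and $N_1$. By \eqref{i5},
\begin{equation}\label{eq:mass}
\int_\zeta^Lf_1j\,d\rho=j_0N_0-\sigma'N_1=m .
\end{equation}

\emph{Step 3: the inequality on the bunches.} Write $c=c_a(y(s))=\zeta+av(y)$ and $w=w_a$. On $T_1$ we have $\bd=(\rho-c)X_\rho-(w/j)X_s$, so
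\[
j\cL f=jf+\partial_\rho[(\rho-c)jf]-\partial_s(wf).
\]
For smooth $f$, define
\[
\Lambda[f](\rho,s)=(c-\rho)\int_\rho^Lfj\,d\tilde\rho-\partial_s\Big\{w\int_\rho^L(\tilde\rho-\rho)f\,d\tilde\rho\Big\},
\]
where $\partial_s$ holds $\rho$ fixed. Differentiation gives
\[
\Lambda_\rho=-\int_\rho^Lfj\,d\tilde\rho-(c-\rho)fj+\partial_s\Big\{w\int_\rho^Lf\,d\tilde\rho\Big\},\qquad\Lambda_{\rho\rho}=j\cL f .
\]
At $\rho=L$, we have $\Lambda=0$ and $\Lambda_\rho=[(L-c)j+wL']f$. The latter is the flux $f\bd\cdot\vec n$ through the far edge per unit of $s$, because that edge has tangent $(L',j-\sigma L')$.

Now let $\Lambda=\Lambda[f_1]$. At $\rho=\zeta$ we have $f_1=g(y)g(s)$. By \eqref{eq:mom} and \eqref{eq:mass},
\begin{align*}
\Lambda(\zeta,s)&=av(y)m-(aA-R)'-M_a\zeta'=0,\\
\Lambda_\rho(\zeta,s)&=M_a'-m-g(y)g(s)[av(y)j_0-w\zeta']=0 .
\end{align*}
The first line is \eqref{i3}. The second is \eqref{i4}, since $av(y)j_0-w\zeta'=av(y)Z'(s)-(1-a)v(s)\zeta'$.

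We claim that $\Lambda\geq0$. On $[\zeta,\hat\xi-\epsilon]$, this follows from the last display and $\Lambda_{\rho\rho}=j\cL f_0>0$. On the rest of the segment, write $\Lambda=\Lambda[f_0]+\Lambda[b_1]$. The first term is convex in $\rho$, vanishes at $L$, and has negative slope there, so it is nonnegative. The second is
\[
\Lambda[b_1]=\int_\rho^L\varphi_\epsilon(\tilde\rho-\hat\xi)\Big\{(c-\rho)Nj(\tilde\rho,s)-(wN)'(\tilde\rho-\rho)-wN\hat\xi'\Big\}d\tilde\rho .
\]
At $\rho=\tilde\rho=\hat\xi$, the expression in braces converges uniformly, as $\delta\to0$, to
\[
(c-\xi_a)m-M_a\xi_a'=(M_a'-m)(\xi_a-\zeta).
\]
Here we used $N_0j(\xi_a,s)=m$, and differentiated $M_a(\xi_a-\zeta)=aA-R$ with the help of \eqref{i3}. The limit is positive on $[0,s_*]$ by \eqref{i4}, \eqref{eq:trans} and \eqref{eq:adm}. Fix $\delta$ small enough that the expression in braces is positive at $\rho=\tilde\rho=\hat\xi$. This expression does not depend on $\epsilon$, so for small $\epsilon$ it is positive whenever $\rho$ and $\tilde\rho$ are within $\epsilon$ of $\hat\xi$. Then $\Lambda[b_1]\geq0$ for $\rho\geq\hat\xi-\epsilon$, which proves the claim.

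Two integrations by parts now give, for smooth convex $h$ on $[\zeta,L]$,
\begin{equation}\label{eq:ray}
\int_\zeta^Lh\Lambda_{\rho\rho}\,d\rho-h(L)\Lambda_\rho(L,s)=\int_\zeta^Lh''\Lambda\,d\rho\geq0 .
\end{equation}
By uniform approximation, the left side is nonnegative for every continuous convex $h$. Integrating over $s$ shows that, for the density $f_1$, the region $T_1$ and its part of the far edge make a nonnegative contribution to \eqref{eq:goal}.

\emph{Step 4: the excluded types.} On $T_0$, $\cL f_1$ may be negative. We keep $f_1$ only in thin strips along the last two bunches, where we can reuse \eqref{eq:ray}.

Evaluate all coefficients at $s_*$, and put $\bar r=L(s_*)-z_*$ and $j_*(r)=j_0-\sigma'r$. Since $\sigma'\geq0$, $j_*$ is positive for all $r\leq\bar r$. Let $\mathbf g$ be parallel to the first far edge with $(\sigma,1)\cdot\mathbf g=1$. The formula
\[
\x=z_*\io+r(1,-\sigma)+\tau_1j_*(r)\mathbf g
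\]
defines smooth coordinates $(r,\tau_1)$ on $\sT$ with Jacobian $j_*(r)$. It is affine in $r$ for fixed $\tau_1$, and the far edge lies on $r=\bar r$. Defining $\tau_2$ in the same way from $T_2$, we have $T_0=\{\tau_1\geq0,\tau_2\geq0\}$. On the last bunch $T_1\cap T_0$, $\tau_1=0$ and $\bd\cdot\nabla\tau_1=-w/j_*<0$.

Let $\ell(r)=\Lambda_{\rho\rho}(z_*+r,s_*)$ and $\beta=-\Lambda_\rho(L(s_*),s_*)>0$. For $0<\lambda<1$, define $\ell_\lambda(r)=\ell(\bar r-(\bar r-r)/\lambda)$ on $I_\lambda=[(1-\lambda)\bar r,\bar r]$. An affine change of variable in \eqref{eq:ray} gives
\begin{equation}\label{eq:ray2}
\int_{I_\lambda}h\,\ell_\lambda\,dr+\lambda\beta h(\bar r)\geq0\qquad\text{for all continuous convex }h .
\end{equation}

By \eqref{eq:hess} and \eqref{eq:L}, the value of $\cL f_1$ on the last bunch is strictly larger from $T_0$ than from $T_1$. That is, $j_*\cL f_1>\ell$ on $[0,\bar r]$ when computed from $T_0$. Choose $\lambda$ so close to $1$ that $j_*\cL f_1>\ell_\lambda$ on $I_\lambda$, and that $f_1=f_0$ near the piece $0\leq r\leq(1-\lambda)\bar r$ of the last bunch. For small $\eta$, the strip $\Sigma_1=\{r\in I_\lambda,\ 0\leq\tau_1\leq\eta\}$ has the following properties, as does its counterpart $\Sigma_2$:
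\begin{enumerate}
\item[(p1)] On $\Sigma_1$, $\tau_2>\eta$ and $j_*\cL f_1\geq\ell_\lambda$.
\item[(p2)] On the end $r=\bar r$ of $\Sigma_1$, the flux $f_1|\bd\cdot\vec n|$ per unit of $\tau_1$ is at least $\lambda\beta$. (It equals $\beta$ at $\tau_1=0$.)
\item[(p3)] On $T_0\cap\{\tau_1\leq\eta\}$, $\bd\cdot\nabla\tau_1<0$. On the part of this set outside $\Sigma_1$, $f_1=f_0$.
\end{enumerate}
For $\vartheta\in(0,1]$, define
\[
\Theta=[1-\chi(\tau_1/\eta)][1-\chi(\tau_2/\eta)],\qquad f=(1-\Theta)f_1+\vartheta\Theta f_0 .
\]
Then $f$ is smooth and positive, and equals $f_1$ on $K\cup T_1\cup T_2$. On $T_0$, by \eqref{eq:f0} and (p3),
\[
\cL f=(1-\Theta)\cL f_1+\vartheta\Theta\cL f_0-(f_1-\vartheta f_0)\bd\cdot\nabla\Theta\geq(1-\Theta)\cL f_1 .
\]
In particular, $\cL f\geq0$ on $T_0$ outside the two strips, which are disjoint by (p1). On $\Sigma_1$, $1-\Theta=\chi(\tau_1/\eta)$. Since $h\geq0$ on $T_0$, the contribution of $\Sigma_1$ and its end to \eqref{eq:goal} is at least
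\[
\int_0^\eta\chi(\tau_1/\eta)\Big\{\int_{I_\lambda}h\,\ell_\lambda\,dr+\lambda\beta\,h|_{r=\bar r}\Big\}d\tau_1,
\]
which is nonnegative by \eqref{eq:ray2}. The same holds for $\Sigma_2$, and on the rest of $T_0$ and its far edges the integrands are nonnegative. The region $K$ contributes zero by \eqref{eq:EL}. With Step 3, this proves (a).

\emph{Step 5: equal sales.} Let $E_0>0$ be half the minimum of $\int_{T_0}f_0$ over the parameters. It does not depend on $\eta$. As $\eta\to0$, $\int_{T_0}(1-\Theta)f_1\to0$ uniformly. So for small $\eta$,
\[
\vartheta=\frac{E_0-\int_{T_0}(1-\Theta)f_1}{\int_{T_0}\Theta f_0}
\]
lies in $(0,1)$, is smooth in the parameters, and gives $\int_{T_0}f=E_0$. The image of $f\,d\x$ under $\nabla u$ now consists of the image of $\tilde f\,d\x$ on $K$, the measure $m(s)\,ds$ on each of the two bunching curves, and an atom $E_0$ at $s_*\io$. It is symmetric and independent of the parameters. Dividing by its total mass proves (b). \qed

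\paragraph{Proof of Theorems \ref{th:main} and \ref{th:wide}.}
We first make the choices. For Theorem \ref{th:main}, use Design 1 with $\bar\theta=2$ and $\bar q=1$. Since $Z(1-q)=(1-q^2)/2$ and $v(1-q)=(1-q)(2-q)=\pi'(q)$, the costs \eqref{eq:cost} satisfy \eqref{eq:mc}. The value $L=11/10$ satisfies the inequalities of Lemma \ref{le:ode}(a) strictly when $|a-1/2|\leq1/60$. Extend it to a continuous function $L(a)$ that satisfies them on $[1/3,2/3]$. Then $L(a)<2$.

For Theorem \ref{th:wide}, use Design 2 with $L(a)=y_0+l(a)v_0$. For the first family, take $m_0=1/\varepsilon$ and let $l(a)$ be the midpoint of $a/(1+\varepsilon a)$ and $a$. Lemma \ref{le:ode}(b) applies because $a\leq1-\varepsilon<1/(1+\varepsilon)$. For the second family, take $m_0=10/9$ and $l=0.395$. The lemma applies because $0.6/1.54<0.395<0.4<1/1.9$. In both cases take $\bar q=s_*$ and $\bar\theta>s_*+v(s_*)$. Define $C_a$ on $[0,s_*]^2$ by \eqref{eq:mc}, continue it quadratically in each coordinate, and give all the $C_a(\mathbf 0)$ one value large enough that $C_a\geq0$.

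In every case, apply Lemmas \ref{le:menu} and \ref{le:dens} with $L_1=L(a)$, $L_2=L(1-a)$ and $\kappa=0$, and let $f_a(\bt)=f(\bar\theta\io-\bt)$. Set $\q_0=(\bar q-s_*)\io$ and $p_0=C_a(\q_0)$, which does not depend on $a$. Assumption \ref{a1} holds. Let $\mathfrak u(\bt)=u(\x)+\bar q\io\cdot\bt+\mathrm{const}$, with the constant chosen so that $\mathfrak u=u_0$ on $T_0$. By convexity, $\mathfrak u\geq u_0$ everywhere.

A finite, lower semicontinuous convex function on a polygon is continuous \citep[Theorem 10.2]{Rock}. Since $\mathfrak u$ is affine on each bunch and equals $u_0$ on $T_0$, the difference $h=\check u-\mathfrak u$ meets the conditions of Lemma \ref{le:dens}(a) for every feasible $\check u$. By Lemma \ref{le:ver}, $\mathfrak u$ is the unique optimum.

Every product sold is chosen by a type in $K$. Hence $\mathfrak p$ is separable on $\sS_{\mathbf Q}$, with $\partial_i\mathfrak p=\bar\theta-Z(\bar q-q_i)$ and $\mathfrak p(\q_0)=p_0$. It does not depend on $a$. By Lemma \ref{le:dens}(b), neither does the law of $\mathbf Q$, so the structures are observationally equivalent. By \eqref{eq:mc},
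\[
\mathfrak p(\q)-C_a(\q)=a\int_{y_1}^{s_*}v+(1-a)\int_{y_2}^{s_*}v .
\]
This gives Theorem \ref{th:main}(iii). Since the law of $\mathbf Q$ is symmetric, it also shows that the first attribute earns the share $a$ of profit.

It remains to check Assumption \ref{a2}. The perfectly screened types are those with $x_1<\gamma(x_2)$ and $x_2<\gamma(x_1)$. This set is relatively open in $\sT$, which gives (a). It has positive area, as do $T_0$, $T_1$ and $T_2$. Part (b) follows from $\cH\mathfrak p=\mathrm{diag}(Z'(y_1),Z'(y_2))$. For (c), let $\bt_1'$ and $\bt_2'$ be the types with $\y=(0,1/2)$ and $\y=(1/2,0)$. Then $\mathcal N$ is the identity and $\mathfrak q_i(\bt_i')=\bar q$. The $(i,k)$ entry of $\mathcal D_\beta$ is therefore the value at $\bt_i''$ of
\[
\partial_k[f_a(\mathfrak q_k-\bar q)]=\frac{f_a}{Z'(y_k)}\left[1+\frac{y_kg'(y_k)}{g(y_k)}\right].
\]
The bracket is $(1-y_k/r)/(1+y_k)$, with $r=1/2$ in Design 1 and $r=1$ in Design 2. As $r<y_0$, the types with $\y=(r/2,r)$ and $\y=(r,r/2)$ are interior to $K$. They make $\mathcal D_\beta$ diagonal and nonsingular, which gives (d). \qed

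\paragraph{Proof of Corollary \ref{cor}.}
The sample has the same law for all $a$. The values of $\partial_1C_a(\q)$ at $a=1/3$ and $a=2/3$ differ by $(1-q_1)(2-q_1)/3$, so $\hat c$ is always at least half that distance from one of them. \qed

\paragraph{Proof of Theorem \ref{th:J}.}
Use Design 3 with $m_0=10/9$ and $L_1=L_2=L=y_0+0.395v_0$. This is admissible for all $a\in[2/5,3/5]$, as above. Take $\bar q=s_*$ and $\bar\theta=s_*+v_0/2>L$, so that $\q_0=\mathbf 0$ and all products sold lie in $\R^2_+$.

For $q\leq s_*$, let $W(q)=\int_0^q[v_0-v(s_*-r)]\,dr$. Since $v=v_0$ on $[y_0-1/2,\infty)$, $W$ vanishes for $q\leq1/2$. Extend $W$ to a smooth, convex, nondecreasing function on $\R$ with $W'$ and $W''$ bounded. Up to a constant, the planar cost given by \eqref{eq:mc} is
\[
C_a^{(2)}(\q)=\tfrac12\|\q\|^2+(\tfrac12-a)v_0(q_1-q_2)+aW(q_1)+(1-a)W(q_2).
\]

Use the orthonormal coordinates $t_\pm=(t_1\pm t_2)/\sqrt2$ and $q_\pm=(q_1\pm q_2)/\sqrt2$. Put $b_0=\sqrt2(\bar\theta-L)>0$ and $b_1=\sqrt2\,\bar\theta$, and consider the quadrilaterals
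\[
\sS^\lambda=\{(t_-,t_+):\ t_++|t_-|\leq b_1,\ \lambda t_+-|t_-|\geq b_0\}.
\]
The set $\sS^1$ corresponds to the square $\sT=[0,L]^2$. For $\lambda\in[\lambda_0,1]$, with $\lambda_0<1$ close to $1$, $\sS^\lambda$ corresponds to a type space $\sT$ covered by Lemma \ref{le:dens}, with $\kappa=(1-\lambda)/(1+\lambda)$. Let $f_{a,\lambda}$ be the resulting density and $\mathfrak u^{(2)}$ the common planar indirect utility.

Write points of $\R^J$ as $(t_-,\bt_+)$ with $\bt_+\in\R^{J-1}$, and fix a unit vector $\mathbf e\in\R^{J-1}$. The set
\[
\sS_{\bth}=\{\|\bt_+\|+|t_-|\leq b_1,\ \ \mathbf e\cdot\bt_+-|t_-|\geq b_0,\ \ \mathbf e\cdot\bt_+\geq\lambda_0\|\bt_+\|\}
\]
is convex and compact, has nonempty interior, and does not meet the axis $\bt_+=\mathbf 0$. Its slice in the direction $\mathbf s=\bt_+/\|\bt_+\|$ is $\sS^{\mathbf e\cdot\mathbf s}$. Let $f_a$ be proportional to $\|\bt_+\|^{2-J}f_{a,\mathbf e\cdot\mathbf s}(t_-,\|\bt_+\|)$, which is smooth and positive. Under $f_a$, $\mathbf s$ is uniform on a spherical cap, and given $\mathbf s$ the pair $(t_-,\|\bt_+\|)$ has density $f_{a,\mathbf e\cdot\mathbf s}$.

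Let $n$ be a smooth convex function on $\R^{J-1}$ that equals the norm outside the ball of radius $1/4$. By convexity, $n\leq1/4$ inside that ball. Define
\begin{align*}
C_a(q_-,\q_+)={}&p_0+\tfrac12(q_-^2+\|\q_+\|^2)+\sqrt2(\tfrac12-a)v_0q_-\\
&+aW\Big(\frac{n(\q_+)+q_-}{\sqrt2}\Big)+(1-a)W\Big(\frac{n(\q_+)-q_-}{\sqrt2}\Big),
\end{align*}
with $p_0$ large enough that all these costs are nonnegative. Each $C_a$ is smooth, its Hessian is bounded and at least the identity, and $C_a(\mathbf 0)=p_0$. Normalize $\mathfrak u^{(2)}$ to equal $-p_0$ on its exclusion region.

Let $\mathfrak u(t_-,\bt_+)=\mathfrak u^{(2)}(t_-,\|\bt_+\|)$. The planar utility is a maximum of affine functions whose slopes satisfy $q_+\geq|q_-|$. Hence $\mathfrak u$ is convex, $\mathfrak u\geq-p_0$, and $\nabla\mathfrak u=(q_-,q_+\mathbf s)$. At such a product,
\[
\nabla C_a(q_-,q_+\mathbf s)=\big(\partial_-C_a^{(2)},\ \mathbf s\,\partial_+C_a^{(2)}\big).
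\]
This is immediate if $q_+\geq1/4$. If $q_+<1/4$, all arguments of $W$ in both costs are below $1/2$, so those terms vanish locally.

It follows that $\bt-\nabla C_a(\nabla\mathfrak u)$ is tangent to each slice and agrees there with its planar counterpart. By Fubini's theorem, the left side of \eqref{eq:vi} is an average over $\mathbf s$ of planar expressions. Each is nonpositive by Lemma \ref{le:dens}(a), because a feasible utility restricts to a feasible planar utility on almost every slice. So $\mathfrak u$ is optimal for every $a$.

By Lemma \ref{le:dens}(b), the law of $(q_-,q_+)$ given $\mathbf s$ depends on neither $a$ nor $\mathbf s$. Prices are determined by $\mathfrak u$, so the structures are observationally equivalent. A type that is perfectly screened in its slice is perfectly screened in $\sS_{\bth}$, because $q_+>0$ reveals $\mathbf s$. By \eqref{eq:mc}, the marginal costs for $a\neq a'$ differ unless $\y=\mathbf 0$, an event of probability zero.

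Finally, translate the types by a vector $\mathbf k$ so that they lie in $\R^J_+$. Add $\mathbf k\cdot\q$ and a large common constant to all costs and prices, including $p_0$. This preserves choices and markups, and Assumption \ref{a1} holds. \qed

\end{document}
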